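# How Many Rollouts per State Does Value Function Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback-based tree search (Jiang, Ekwedike & Liu, 2018) fits a value function by least absolute deviation on $N$ states. With order $\epsilon^{-2}\log N$ rollouts from each state, the fit is within $\epsilon$ of the best $L_1$ error in the function class. We determine how far this guarantee can be improved, for bounded returns, finite classes of fixed size, and value functions with no assumed smoothness.

One rollout per state attains twice the best error, or three times if the fit must lie in the class. Once $N\gtrsim\epsilon^{-2}$, every smaller factor needs order $\max\{\epsilon^{-1},\epsilon^{-2}/\log N\}$ rollouts per state, and this many already give factor one.

For $L_p$ error and unrestricted fits, we show that the optimal single-rollout factor is exactly Franchetti's constant, the norm of the centering operator on $L_p$. A bounded number of additional rollouts per state improves this factor if and only if $p\ge3$.

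## 1. Introduction

Many reinforcement learning (RL) algorithms evaluate a policy by sampling states, simulating rollouts from them, and fitting a function to the returns. In feedback-based tree search (Jiang et al., 2018), the fit evaluates the leaves of the next batch of search trees. Its error is measured in $L_1$, and the analysis rests on a guarantee of the form
$$\|\hat V-V\|_p\le\alpha\min_{f\in\bar{\mathcal F}}\|f-V\|_p+\epsilon \tag{1}$$
with $p=\alpha=1$. Their Lemma B.2 obtains it from about $\epsilon^{-2}$ states and about $\epsilon^{-2}$ rollouts *from each state*.

Returning to a state so often can be difficult. The game engine in that paper's own case study cannot be rewound. Repetition is unnecessary for $p=2$, where least squares gives $\alpha=1$ from one rollout per state. For other losses, one might expect the factor $\alpha$ to improve gradually as rollouts are added. We show that for $1\le p<3$, $p\neq 2$, it does not improve at all until there are enough rollouts, up to a constant, to reach $\alpha=1$.

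**Main Contributions.** Suppose that returns are bounded, the class is finite, and at most $M$ rollouts are run from each of $N$ states. Let $C_p$ be the norm of $X\mapsto X-\mathbf EX$ on $L_p$, so that $C_1=2$ and $C_2=1$.

1. For every $1\le p<\infty$, the optimal factor with $M=1$ is $C_p$, when the fit may lie outside the class.
2. For $p<3$, every factor $1\le\alpha<C_p$ forces $\epsilon\gtrsim(M\min\{M,\log(eN)\})^{-1/2}$. For $p=1$ and fits inside the class, this holds for all $1\le\alpha<3$. The bound applies to every learner, including those that choose states adaptively.
3. A debiased loss attains this error with $\alpha=1$, up to a sampling term. For $p=1$ and fixed class size, this gives the minimax rate for all $N$ and $M$, and the least possible product $NM$ has order $\epsilon^{-4}/\log(1/\epsilon)$.
4. The restriction $p<3$ is sharp. For every $p\ge3$, three rollouts per state beat $C_p$, given enough states.

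These results concern the fitted value function. We do not claim lower bounds on the suboptimality of the final tree search policy.

## 2. Related Work

The two-stage sampling used by Jiang et al. (2018) follows the $L_p$ analysis of fitted value iteration by Munos & Szepesvári (2008). Both papers give sufficient sample sizes. Amortila et al. (2023) study optimal approximation factors for off-policy linear value estimation in $L_2$ and $L_\infty$. Their data are single transitions, whereas ours are unbiased returns.

The constants 2 and 3 are known from density estimation in total variation. Yatracos (1985) attains 3, and Hengartner & Wegkamp (2001) adapt the method to $L_1$ regression. Chan et al. (2014) prove a lower bound of 2. Bousquet et al. (2019) show that 3 is optimal inside the class and that 2 is attainable outside it, and Bousquet et al. (2021) attain 2 with nearly optimal sample size. At $p=1$, our starting example and our sign tests follow these works. They do not address repeated observations of a state, which reveal higher moments of its value.

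Moment matching and polynomial approximation are standard tools for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011). Tian et al. (2017) and Vinayak et al. (2019) obtain the scales $1/M$ and $1/\sqrt{M\log N}$ for recovering a distribution of coin biases in Wasserstein distance. Vinayak et al. also bound Bernstein coefficients, and our Lemma 5 is a version of their bound without polynomial prefactors. These results concern additive error. Our lower bound must hide all the observable moments while preserving an extremal *ratio* of errors.

The constant $C_p$ was computed by Franchetti (1990); see also Móri (2009). To our knowledge, its role as an optimal factor in regression is new, as are its persistence under repeated rollouts and the change at $p=3$. Our single-rollout algorithm combines defensive forecasting (Vovk et al., 2005) with the multiplicative update of Cesa-Bianchi et al. (2007).

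## 3. Problem Formulation

Fix a policy $\pi$ and divide all returns by $V_{\max}$. The target is $V=V^\pi/V_{\max}:\mathcal S\to[0,1]$. We are given a state distribution $\rho_0$ and a class $\bar{\mathcal F}$ of functions from $\mathcal S$ to $[0,1]$. For $1\le p<\infty$, we write $\|\cdot\|_p$ both for the $L_p(\rho_0)$ norm and for the norm of a random variable. Let
$$\mathrm{opt}=\min_{f\in\bar{\mathcal F}}\|f-V\|_p .$$
A learner is *proper* if its output always belongs to $\bar{\mathcal F}$.

Two quantities describe our results:
$$\Delta(N,M)=\frac1{\sqrt{M\min\{M,\log(eN)\}}},\qquad C_p=\sup\left\{\frac{\|Z\|_p}{\|Z-1\|_p}: Z\text{ bounded},\ \mathbf EZ=0\right\}.$$
By scaling, $C_p$ is the norm of the centering operator, and $1\le C_p\le2$. For $p>1$, Franchetti's formula, which our proofs do not need, is
$$C_p=\max_{0<t<1}\bigl(t^{p-1}+(1-t)^{p-1}\bigr)^{1/p}\bigl(t^{1/(p-1)}+(1-t)^{1/(p-1)}\bigr)^{1-1/p}.$$

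For $p=1$, let $Z$ equal $1-1/q$ with probability $q\le1/2$, and $1$ otherwise. Then $\mathbf EZ=0$ and
$$\|Z-1\|_1=1,\qquad\|Z\|_1=2-2q,\qquad\|Z+1\|_1=3-4q. \tag{2}$$
Hence $C_1=2$.

Define $\psi(x)=\operatorname{sign}(x)|x|^{p-1}$. A mean-zero variable on two points $\{-a,b\}$ satisfies
$$\mathbf E\psi(Z)=\frac{ab\,(b^{p-2}-a^{p-2})}{a+b}. \tag{3}$$
If $p\ne2$ and $a\neq b$, a small shift therefore reduces $\|Z\|_p$. Thus $C_p>1$ for every $p\ne2$.

## 4. Regression Algorithms

Least absolute deviation has no finite factor when $M$ is fixed. To see this, take Bernoulli returns with $V\equiv1/(4M)$ and $\bar{\mathcal F}=\{0,V\}$. A rollout average is zero with probability at least $3/4$. For large $N$ the zero function is selected, although $\mathrm{opt}=0$. We use two other subroutines.

**One Rollout per State.** Let $n=|\bar{\mathcal F}|$. The subroutine $\mathtt{Center}$ in Figure 1 maintains weights on the class and predicts their $L_p$ center. For $p=1$, this is a weighted median.

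> 1. Let $w_1$ be uniform on $\bar{\mathcal F}$ and let $\lambda=\sqrt{(\log n)/N}$. Repeat Steps 2–4 for $t=1,\dots,N$.
> 2. Let $g_t(s)$ be the smallest minimizer of $g\mapsto\sum_fw_t(f)|f(s)-g|^p$.
> 3. Set $u_{t,f}(s)=\psi(f(s)-g_t(s))$. If $p=1$, the functions tied with $g_t(s)$ instead receive a common value in $[-1,1]$, chosen so that $\sum_fw_t(f)u_{t,f}(s)=0$.
> 4. Draw $s_t\sim\rho_0$ and one return $Y_t$. Set $w_{t+1}(f)=w_t(f)\bigl[1+\lambda u_{t,f}(s_t)(Y_t-g_t(s_t))\bigr]$.
> 5. Return $\hat V=\frac1N\sum_tg_t$.

*Figure 1. The* $\mathtt{Center}$ *Subroutine*

The first-order condition in Step 2 makes the choice in Step 3 possible. For $p>1$, it gives the same identity directly.

**Many Rollouts per State.** The subroutine $\mathtt{Debias}$ draws $N$ states from $\rho_0$ and $M$ returns from each. It replaces each return $Y$ by a Bernoulli$(Y)$ bit, so the sum $j_i$ at state $s_i$ is Binomial$(M,V(s_i))$.

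Let $P_k$ be the best uniform approximation of degree at most $k\le M$ to $|x|^p$ on $[-1,1]$. Define a loss $\ell$ by the Bernstein expansion
$$P_k(v-y)=\sum_{j=0}^M\ell(y,j)\binom Mjv^j(1-v)^{M-j}.$$
$\mathtt{Debias}$ returns a minimizer of $\sum_i\ell(f(s_i),j_i)$ over $\bar{\mathcal F}$.

## 5. Assumptions

**Assumption 1 (Rollouts).** Each rollout from $s$ gives a fresh, independent return in $[0,1]$ with mean $V(s)$. The function $V$ is measurable and otherwise arbitrary.

**Assumption 2 (Budget).** An $(N,M)$-learner uses at most $N$ distinct states and at most $M$ rollouts from each. It knows $\rho_0$ and $\bar{\mathcal F}$, may randomize, and may choose states and rollouts adaptively.

**Assumption 3 (Function Class).** The class $\bar{\mathcal F}$ has finite size $n\ge2$.

The upper bounds extend to classes of finite pseudo-dimension $d_{\bar{\mathcal F}}$. Such a class contains an $L_1(\rho_0)$ cover of radius $r$ and size at most $e(d_{\bar{\mathcal F}}+1)(2e/r)^{d_{\bar{\mathcal F}}}$ (Haussler, 1995). Passing to a cover with $r=\epsilon^p$ increases $\mathrm{opt}$ by at most $\epsilon$.

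## 6. Sample Complexity Analysis

We begin with the lower bound. The values of different states will be independent copies of one random variable, multiplied by a common hidden sign. A learner that cannot find the sign cannot do better than predicting the midpoint. Complete proofs appear in the supplementary material.

For a random variable $W\in[-1,1]$, let $Q_\pm$ be the law of $M$ bits that, given $W$, are independent Bernoulli$((1\pm W)/2)$.

**Lemma 1 (Hidden Sign).** *Let $\rho_0$ be uniform on $[0,1)$. Let $\bar{\mathcal F}$ consist of the two constants $(1\pm b)/2$, where $0<b\le1$. Suppose that $\mathrm{TV}(Q_+^{\otimes N},Q_-^{\otimes N})\le1/4$. For every $(N,M)$-learner and $\zeta>0$, there is an instance with Bernoulli returns such that $\mathrm{opt}\le\frac12\|W-b\|_p+\zeta$ and, with probability greater than $1/3$,*
$$\|\hat V-V\|_p\ge\tfrac12\|W\|_p-\zeta .$$
*For proper learners, $\|W\|_p$ may be replaced by $\|W+b\|_p$.*

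A mean-zero $W$ hides the sign from two rollouts, but a third rollout can detect its skewness. The next lemma removes the asymmetry at all low frequencies, at an arbitrarily small cost in $L_p$.

**Lemma 2 (Removing the Asymmetry).** *Let $1\le p<3$ and let $Z_0$ be bounded with mean zero. For all large $R$, there is a random variable $Z_R$ such that*
$$\mathbf E\sin(tZ_R)=0\quad\text{for }|t|\le1/R. \tag{4}$$
*Moreover, $\|Z_R-y\|_p\to\|Z_0-y\|_p$ as $R\to\infty$, for each real $y$.*

**Lemma 3 (Information in the Rollouts).** *Let $Z_R$ satisfy (4), and let $W=\sin(\eta Z_R)$ with $\eta>0$. If $\eta RM\le1$, then $Q_+=Q_-$. In general, for every integer $r\ge1$,*
$$\mathrm{TV}(Q_+,Q_-)\le\pi\bigl(\eta R\sqrt{erM}\bigr)^r .$$

Taking $\eta$ proportional to $\Delta(N,M)$ gives our main result.

**Theorem 1 (Lower Bound).** *Consider either of the following cases:*

*(a) $1\le p<3$, $1\le\alpha<C_p$, and arbitrary learners;*

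*(b) $p=1$, $1\le\alpha<3$, and proper learners.*

*There is $c=c(p,\alpha)>0$ with the following property. For all $N,M\ge1$, there is a class of two constant functions such that every $(N,M)$-learner, on some instance, satisfies*
$$\|\hat V-V\|_p>\alpha\,\mathrm{opt}+c\,\Delta(N,M)$$
*with probability greater than $1/3$. For $M\le2$, case (a) extends to every finite $p\geq 1$.*

We next show that the factors in Theorem 1 cannot be raised. The definition of $C_p$ has a dual form whose remainder is linear in the unknown value, and a linear term can be estimated from one rollout.

**Lemma 4 (Pointwise Form of $C_p$).** *There is $\kappa_p\in[1,4^p]$, with $\kappa_1=1$, such that for all real $v,f,g$,*
$$|v-g|^p\le C_p^p\,|v-f|^p+\kappa_p\,\psi(f-g)(v-g).$$
*For $p=1$, any number in $[-1,1]$ may be used as $\psi(0)$.*

**Theorem 2 (One Rollout).** *Let $1\le p<\infty$, $N\ge4\log n$, and $\xi=3\sqrt{\log(n/\delta)/N}$. With probability at least $1-\delta$, the output of $\mathtt{Center}$ satisfies*
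$$\|\hat V-V\|_p^p\le C_p^p\,\mathrm{opt}^p+\kappa_p\,\xi .$$
*For $p=1$, on the same event, the member of $\bar{\mathcal F}$ nearest to $\hat V$ has error at most $3\,\mathrm{opt}+2\xi$.*

The scale $\Delta$ cannot be raised either. For this we need to bound the debiased loss.

**Lemma 5 (Bernstein Coefficients).** *Let $P(v)=\sum_j\beta_j\binom Mjv^j(1-v)^{M-j}$ have degree at most $k\le M/2$. Then $|\beta_j|\le4e^{2k^2/M}\max_{[0,1]}|P|$ for every $j$.*

**Theorem 3 (Factor One).** *Let $1\le p<\infty$, $\iota=\log(2n/\delta)$, and $N\ge\iota$. For a suitable degree $k$, the output of $\mathtt{Debias}$ satisfies*
$$\|\hat V-V\|_p^p\le\mathrm{opt}^p+C\Bigl[\Delta(N/\iota,M)^p+\sqrt{\iota/N}\Bigr]$$
*with probability at least $1-\delta$, where $C$ depends only on $p$.*

**Corollary 1.** *Fix $n\ge2$. Require (1) with probability at least $2/3$, on all instances and all classes of size at most $n$. Constants below may depend on $n$, $p$ and $\alpha$.*

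*(i) In cases (a) and (b) of Theorem 1, for small $\epsilon$ and $N\ge C\epsilon^{-2p}$, the least feasible $M$ is*
$$\Theta\Bigl(\max\Bigl\{\frac1\epsilon,\ \frac1{\epsilon^2\log N}\Bigr\}\Bigr).$$

*(ii) For $p=\alpha=1$, the least feasible $\epsilon$ is $\Theta(N^{-1/2}+\Delta(N,M))$. As $\epsilon\to0$, the least feasible product $NM$ is $\Theta(\epsilon^{-4}/\log(1/\epsilon))$.*

**The Exponent Three.** The correction in Lemma 2 changes the $p$th moment by $O(R^{p-3})$. Its failure at $p=3$ reflects a real change in the problem.

**Theorem 4 (Three Rollouts).** *For each $3\le p<\infty$, there is $\alpha<C_p$ such that an $(N,3)$-learner attains (1) with probability at least $1-\delta$, for some $N$ depending only on $n,p,\epsilon,\delta$.*

For $p<3$, by contrast, $\Delta(N,M)\ge1/M$. No fixed $M$ then beats $C_p$ for all $\epsilon$, however many states are used.

## 7. Case Study: Feedback-Based Tree Search

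**The Hard Instances as MDPs.** The lower bound holds under the concentrability assumption of Jiang et al. (2018). Fix $0<\gamma<1$ and add two absorbing states to $[0,1)$. One pays $R_{\max}$ per step, and all other rewards are zero. From $s\in[0,1)$, every action leads to the paying state with probability $V(s)$ and to the other absorbing state otherwise. A whole trajectory therefore reveals one Bernoulli bit.

Let $\nu=\rho_0=\rho_1$ put mass $1/4$ on each absorbing state and spread the rest uniformly. All the coefficients $A_m$ and $A'_m$ are then at most 4. Scale the two candidate functions by $\gamma V_{\max}$ and make them exact on the absorbing states. For $p=1$, Theorem 1 holds with additive term $c\gamma V_{\max}\Delta/2$.

**Unequal Allocation.** Corollary 1(ii) bounds the total cost when every state receives the same number of rollouts, as it does in their $\mathtt{Regress}$ subroutine. A standard use of multilevel Monte Carlo (Giles, 2008; Bujok et al., 2015) shows that this restriction matters.

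**Proposition 1.** *For $p=\alpha=1$ and $\epsilon\le1/2$, a proper learner attains (1) with probability at least $1-\delta$ from $O(\iota\,\epsilon^{-2}\log^2(1/\epsilon))$ rollouts in total, with $O(\epsilon^{-2})$ at any one state.*

**Results.** The table gives orders of growth for $p=1$, a fixed finite class and fixed confidence. The first row omits the covering logarithm that Lemma B.2 needs for infinite classes.

| Subroutine | Factor | Most rollouts at a state | Total rollouts |
|---|---|---|---|
| $\mathtt{Regress}$, as analyzed in Lemma B.2 | 1 | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-4}\log(1/\epsilon)$ |
| $\mathtt{Debias}$ | 1 | $\epsilon^{-2}/\log(1/\epsilon)$ | $\epsilon^{-4}/\log(1/\epsilon)$ |
| Multilevel | 1 | $\epsilon^{-2}$ | $\epsilon^{-2}\log^2(1/\epsilon)$ |
| $\mathtt{Center}$ | 2, or 3 if proper | 1 | $\epsilon^{-2}$ |

Thus the factor $\log N_0$ in their requirement on $M_0$ can be moved to the denominator, down to a floor of order $1/\epsilon$. No proper method improves on that order unless it accepts a factor of 3 in front of the approximation error. With that factor, no state needs to be visited twice.

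## 8. Conclusion & Future Work

We have found the optimal factor for $L_p$ value regression from single rollouts and, for $p<3$, the number of rollouts per state needed to improve on it. We leave open (1) the optimal factor for proper learners when $p\notin\{1,2\}$ and (2) the exact factors when $p\ge3$ and $M\ge3$. Our learner for Theorem 4 also uses a number of states exponential in $n$, which may be avoidable.

# Supplementary Material

## A. Outline

Sections B.1–B.4 prove the lower bound, and Sections B.5–B.8 prove the matching upper bounds. Sections B.9 and B.10 prove Theorem 4 and Proposition 1. We use two classical approximation results (see DeVore & Lorentz, 1993, Chapter 7).

- **Favard–Akhiezer–Krein.** A $2\pi$-periodic function $G\in C^r$ can be uniformly approximated by a trigonometric polynomial of degree at most $k$ with error at most $\frac\pi2(k+1)^{-r}\|G^{(r)}\|_\infty$.
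- **Jackson.** For $k\ge1$, we have $\max_{[-1,1]}\bigl|P_k(x)-|x|^p\bigr|\le Ck^{-p}$, where $C$ depends only on $p$.

## B. Proofs

### B.1 Proof of Lemma 1

Split $[0,1)$ into $L$ equal cells. Draw a uniform sign $\sigma$ and independent copies $W_1,\dots,W_L$ of $W$. Set $V=(1+\sigma W_i)/2$ on cell $i$.

Consider also an ideal experiment in which every distinct queried state receives its own copy of $W$. Its transcript is a function of the learner's random seed and $N$ independent draws from $Q_\sigma$. Any guess of $\sigma$ is therefore wrong with probability at least $3/8$.

The ideal experiment does not depend on $L$, and it queries finitely many states. The probability that two distinct queried states share a cell thus tends to zero as $L\to\infty$. The two experiments can be coupled to agree until this happens. Hence any guess in the real experiment is wrong with probability at least $3/8-o(1)$.

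Clipping only reduces the error, so write $\hat V=(1+g)/2$ with $|g|\le1$. Define
$$H_\pm=\int_0^1\mathbf E_W|g(s)\mp W|^p\,ds .$$
Condition on $\sigma$, the seed and the transcript. Then $g$ is fixed, and the variables in the unvisited cells are still independent copies of $W$. Each cell contributes at most $2^p/L$ to $2^p\|\hat V-V\|_p^p$, and at most $N$ cells are visited. By Chebyshev's inequality,
$$2^p\|\hat V-V\|_p^p-H_\sigma\to0\quad\text{in probability}.$$
In the same way, the error of the constant $(1+\sigma b)/2$ tends to $\frac12\|W-b\|_p$.

Convexity gives $H_++H_-\ge2\|W\|_p^p$. Guess the sign with the smaller value of $H$. When this guess is wrong, $H_\sigma\ge\|W\|_p^p$. For a proper learner, instead guess the sign of $g=\pm b$. When that guess is wrong, $H_\sigma=\|W+b\|_p^p$.

For large $L$, both claimed inequalities therefore hold together with probability greater than $1/3$, averaged over instances. Some fixed instance has the same property. ∎

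### B.2 Proof of Lemma 2

Choose a real, even Schwartz function $K$ whose Fourier transform equals 1 on $[-1,1]$. Put $K_R(x)=K(x/R)/R$ and
$$h(x)=\mathbf E\bigl[K_R(x+Z_0)-K_R(x-Z_0)\bigr].$$
The function $h$ is odd. For $|t|\le1/R$, we have $\int\sin(tx)h(x)\,dx=-2\,\mathbf E\sin(tZ_0)$. Since $|h|$ is even, the positive part $h_+=(h+|h|)/2$ satisfies
$$\int\sin(tx)h_+(x)\,dx=-\mathbf E\sin(tZ_0).$$
Add the measure $h_+(x)\,dx$ to the law of $Z_0$, normalize, and call the result the law of $Z_R$. Then (4) holds.

It remains to bound the added measure. By Taylor's theorem,
$$\bigl|K_R(x+z)-K_R(x-z)-2zK_R'(x)\bigr|\le\tfrac13|z|^3\sup_{|y-x|\le|z|}|K_R'''(y)|.$$
The linear term vanishes in expectation because $\mathbf EZ_0=0$. For $R\ge\max\{1,\|Z_0\|_\infty\}$, it follows that
$$|h(x)|\le CR^{-4}(1+|x|/R)^{-5},$$
with $C$ independent of $R$. Hence $\int(1+|x|^p)h_+(x)\,dx=O(R^{p-3})\to0$, which gives the convergence of the norms. ∎

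### B.3 Proof of Lemma 3

Fix an event in $\{0,1\}^M$. Let $G(\theta)$ be its probability under independent Bernoulli$((1+\sin\theta)/2)$ bits. This is a trigonometric polynomial of degree at most $M$. We must bound
$$\bigl|\mathbf E[G(\eta Z_R)-G(-\eta Z_R)]\bigr|. \tag{5}$$
By (4), this expression vanishes for every trigonometric polynomial of degree at most $k=\lfloor1/(\eta R)\rfloor$. That proves the first claim.

For real $x$ and $y$, we have $|1\pm\sin(x+iy)|=\cosh y\pm\sin x$. Summing absolute values over all bit strings gives
$$|G(x+iy)|\le(\cosh y)^M\le e^{My^2/2}.$$
Cauchy's estimate on circles of radius $\sqrt{r/M}$ now yields, on the real line,
$$\|G^{(r)}\|_\infty\le r!\,(M/r)^{r/2}e^{r/2}\le(erM)^{r/2}.$$
Subtract from $G$ its Favard–Akhiezer–Krein approximant of degree $k$, which leaves (5) unchanged. Since $k+1>1/(\eta R)$, expression (5) is at most $\pi(\eta R)^r(erM)^{r/2}$. ∎

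### B.4 Proof of Theorem 1

Set $y=0$ in case (a) and $y=1$ in case (b). By the definition of $C_p$, or by (2), there is a bounded mean-zero $Z_0$ with
$$\|Z_0+y\|_p>\alpha\|Z_0-1\|_p .$$
By Lemma 2, we can fix $R$ so that $Z_R$ satisfies the same strict inequality.

Let $W=\sin(\eta Z_R)$. By dominated convergence, $W/\eta\to Z_R$ in $L_p$ as $\eta\to0$. So there are $a>0$ and $\eta_0\in(0,1]$ such that
$$\|W+y\eta\|_p\ge\alpha\|W-\eta\|_p+a\eta\qquad\text{for }0<\eta\le\eta_0. \tag{6}$$
The constants $R$, $a$ and $\eta_0$ do not depend on $N$ or $M$.

Take $\eta=c_0\Delta(N,M)$ with $c_0=\min\{\eta_0,\,1/(2e^{3/2}R)\}$, and apply Lemma 3.

- If $M\le\log(eN)$, then $\eta RM\le1$, so $Q_+=Q_-$.
- Otherwise, take $r=\lceil\log(4\pi N)\rceil\le4\log(eN)$. Then $\eta R\sqrt{erM}\le1/e$, so $\mathrm{TV}(Q_+,Q_-)\le\pi e^{-r}\le1/(4N)$.

In both cases Lemma 1 applies with $b=\eta$. Together with (6), it gives
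$$\|\hat V-V\|_p-\alpha\,\mathrm{opt}\ge a\eta/2-(1+\alpha)\zeta$$
with probability greater than $1/3$. For small $\zeta$, the right side exceeds $a\eta/4$.

Finally, let $M\le2$ and let $p$ be arbitrary. Take $W=bZ_0$ with $b=1/\max\{1,\|Z_0\|_\infty\}$. The laws $Q_\pm$ depend only on $\pm\mathbf EW=0$ and $\mathbf EW^2$, so they coincide. Lemma 1 then gives a positive excess error that does not depend on $N$. ∎

### B.5 Proofs of Lemma 4 and Theorem 2

Let $\phi(z)=C_p^p|z-1|^p-|z|^p$. Applying the definition of $C_p$ to the mean-zero law on $\{-a,b\}$ gives $-\phi(b)/b\le\phi(-a)/a$ for all $a,b>0$. Choose $\kappa_p$ between the supremum of the left side and the infimum of the right side. Then
$$D(z):=C_p^p|z-1|^p-|z|^p+\kappa_pz\ge0\qquad\text{for all }z. \tag{7}$$
Taking $a=b=1$ shows that $1\le\kappa_p\le4^p$. For $p=1$, letting $a\to\infty$ gives $\kappa_1=1$.

If $f\ne g$, substitute $z=(v-g)/(f-g)$ in (7) and multiply by $|f-g|^p$. If $f=g$, the claim follows from $C_p\ge1$ when $p>1$, and from $C_1=2$ and $\kappa_1=1$ when $p=1$. This proves Lemma 4.

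For the theorem, put $x_{t,f}=u_{t,f}(s_t)(Y_t-g_t(s_t))\in[-1,1]$. Since $\sum_fw_t(f)x_{t,f}=0$ and $\lambda\le1/2$, the weights remain a positive probability vector.

Let $f^*$ attain $\mathrm{opt}$. From $w_{N+1}(f^*)\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\sum_tx_{t,f^*}\le\frac{\log n}\lambda+\lambda N=2\sqrt{N\log n}.$$
Given the past, $x_{t,f^*}$ has mean $m_t=\int u_{t,f^*}(V-g_t)\,d\rho_0$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\frac1N\sum_tm_t\le2\sqrt{\frac{\log n}N}+\sqrt{\frac{2\log(1/\delta)}N}\le\xi .$$
Integrating Lemma 4 gives $\|V-g_t\|_p^p\le C_p^p\,\mathrm{opt}^p+\kappa_pm_t$. Averaging over $t$ and using convexity proves the first claim.

For $p=1$, we also have
$$\|f^*-g_t\|_1=\int u_{t,f^*}(f^*-g_t)\,d\rho_0\le\mathrm{opt}+m_t .$$
Thus $\|f^*-\hat V\|_1\le\mathrm{opt}+\xi$. The member of the class nearest to $\hat V$ is then within $2(\mathrm{opt}+\xi)$ of $f^*$, and hence within $3\,\mathrm{opt}+2\xi$ of $V$. ∎

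### B.6 Proof of Lemma 5

Normalize so that $\max_{[0,1]}|P|=1$. Since $\beta_0=P(0)$ and $\beta_M=P(1)$, we may assume $0<j<M$. Put $x=j/M$. For $\varphi\in(-\pi,\pi)$, define
$$w=1-x+xe^{i\varphi},\qquad t=2\sqrt{x(1-x)}\,|\sin(\varphi/2)|,$$
so that $|w|^2=1-t^2>0$. Extracting a Fourier coefficient gives
$$\beta_j\binom Mjx^j(1-x)^{M-j}=\frac1{2\pi}\int_{-\pi}^{\pi}w^MP(xe^{i\varphi}/w)\,e^{-ij\varphi}\,d\varphi. \tag{8}$$

The function $P(\sin^2\theta)$ is a trigonometric polynomial of degree at most $2k$, bounded by 1 on the real line. By the maximum principle, $|P(\sin^2\theta)|\le\max_\pm|\cos\theta\pm i\sin\theta|^{2k}$ for complex $\theta$.

Choose $\theta$ with $\sin\theta=\sqrt x\,e^{i\varphi/2}/\sqrt w$ and $\cos\theta=\sqrt{1-x}/\sqrt w$. Then $|\cos\theta\pm i\sin\theta|^2\le(1+t)/|w|$. The integrand in (8) therefore has modulus at most
$$(1-t^2)^{(M-k)/2}(1+t)^k\le e^{-Mt^2/4+kt}\le e^{2k^2/M}e^{-Mt^2/8}.$$
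Since $t\ge2\sqrt{x(1-x)}\,|\varphi|/\pi$, the right side of (8) has modulus at most
$$e^{2k^2/M}\sqrt{\frac{\pi}{2Mx(1-x)}}.$$
The standard Stirling bound $\binom Mjx^j(1-x)^{M-j}\ge(8Mx(1-x))^{-1/2}$ now gives $|\beta_j|\le\sqrt{4\pi}\,e^{2k^2/M}$. ∎

### B.7 Proof of Theorem 3

Write $\Delta=\Delta(N/\iota,M)$ and $u=\log(eN/\iota)\ge1$. If $\Delta>1/4$, the claim is trivial for large $C$. Otherwise, let $k$ be the largest power of two not exceeding $1/(4\Delta)$. Then $k\le M/4$ and $2k^2/M\le u/8$.

The expected loss of $f$ is $\int P_k(V-f)\,d\rho_0$. By Jackson's estimate, this is within $C\Delta^p$ of $\|V-f\|_p^p$.

To bound the loss itself, write
$$P_k=P_1+\sum_{i=1}^{\log_2k}(P_{2^i}-P_{2^{i-1}}).$$
The $i$th summand has degree at most $2^i$ and uniform norm at most $C2^{-ip}$. Apply Lemma 5 to each term, and split the sum at $4^i=M$:
$$|\ell(y,j)|\le C\sum_{i=0}^{\log_2k}2^{-ip}e^{2\cdot4^i/M}\le C'\bigl(1+M^{-p/2}e^{u/8}\bigr)=:B .$$

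By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all $n$ empirical mean losses are within $B\sqrt{2\iota/N}$ of their expectations. Since $\sqrt{\iota/N}=e^{(1-u)/2}$,
$$M^{-p/2}e^{u/8}\sqrt{\iota/N}=\sqrt e\,M^{-p/2}e^{-3u/8}\le C(Mu)^{-p/2}\le C\Delta^p .$$
Every empirical mean loss is thus within $C(\Delta^p+\sqrt{\iota/N})$ of $\|V-f\|_p^p$. Comparing the minimizer with $f^*$ completes the proof. ∎

### B.8 Proof of Corollary 1

For fixed $\iota\le N$, the quantities $\Delta(N/\iota,M)$ and $\Delta(N,M)$ agree up to a constant. Taking $p$th roots in Theorem 3 gives excess error $O(\Delta(N,M)+N^{-1/(2p)})$ with $\alpha=1$. Theorem 1 forces $\epsilon\ge c\Delta(N,M)$. Part (i) follows because
$$\Delta(N,M)=\max\{M^{-1},\,(M\log(eN))^{-1/2}\}.$$

For part (ii), the upper bound is trivial when $N<\iota$, so it remains to prove $\epsilon\ge cN^{-1/2}$. Apply Lemma 1 with $b=1$, $W\in\{-1,1\}$ and $\mathbf EW=\mu=1/(5\sqrt N)$. Here
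$$\mathrm{KL}(Q_+\|Q_-)=\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2,$$
so Pinsker's inequality verifies the hypothesis. Since $\|W\|_1-\|W-1\|_1=\mu$, we obtain $\epsilon\ge\mu/2$.

Feasibility therefore requires $N\ge c\epsilon^{-2}$ and
$$NM\ge c\,\epsilon^{-2}\frac N{\log(eN)}\ge\frac{c'\epsilon^{-4}}{\log(1/\epsilon)}.$$
This order is attained by $N=\lceil C\epsilon^{-2}\rceil$ and $M=\lceil C\epsilon^{-2}/\log(1/\epsilon)\rceil$. ∎

### B.9 Proof of Theorem 4

We shift the mean slightly in the direction of the skewness. Using the real cube root, define
$$c_\theta(X)=\mathbf EX+\theta\bigl(\mathbf E(X-\mathbf EX)^3\bigr)^{1/3}.$$
We claim that there are $\theta>0$ and $\alpha<C_p$ such that
$$\|X-c_\theta(X)\|_p\le\alpha\|X-y\|_p\quad\text{for all bounded }X\text{ and real }y. \tag{9}$$

Suppose not. Then for each $m$ there are a bounded mean-zero $Z_m$ and a real $y_m$ with
$$\|Z_m-t_m\|_p>(C_p-m^{-2})\|Z_m-y_m\|_p,\qquad t_m=(\mathbf EZ_m^3)^{1/3}/m. \tag{10}$$
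Because $p\ge3$, we have $|t_m|\le\|Z_m\|_p/m$. Since $C_p>1$, this forces $y_m\ne0$ for large $m$. Dividing by $y_m$, we may assume $y_m=1$.

Inequality (10) now implies that $\|Z_m\|_p$ is bounded. With $D$ from (7), it also gives
$$0\le\mathbf ED(Z_m)=C_p^p\|Z_m-1\|_p^p-\|Z_m\|_p^p\to0 .$$
For large $|z|$ we have $D(z)\ge c|z|^p$, so the variables $|Z_m|^p$ are uniformly integrable. Along a subsequence, $Z_m$ converges in law to some $Z$, and expectations of continuous functions of growth $O(1+|z|^p)$ converge as well. The limit has mean zero and is supported on the zero set of $D$. This set is compact and does not contain 0.

Let $-a<0<b$ be zeros of $D$. The mean-zero variable $Y$ on these two points satisfies $\|Y\|_p=C_p\|Y-1\|_p>\|Y-1\|_p$. By convexity of $y\mapsto\mathbf E|Y-y|^p$, we get $\mathbf E\psi(Y)>0$. Then (3) gives $b>a$.

So every positive value of $Z$ exceeds the modulus of every negative value. Since the positive and negative parts of $Z$ have equal positive means, $\mathbf EZ^3>0$ and $\mathbf E\psi(Z)>0$. In particular, $mt_m$ tends to a positive limit. By the mean value theorem, for large $m$ in the subsequence,
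$$\|Z_m-t_m\|_p^p=\|Z_m\|_p^p-p\,t_m\bigl(\mathbf E\psi(Z)+o(1)\bigr)\le C_p^p\|Z_m-1\|_p^p-c/m .$$
But (10) bounds the left side below by $C_p^p\|Z_m-1\|_p^p-O(m^{-2})$. This contradiction proves (9).

To build the learner, round every function in the class down to a multiple of $\epsilon$. The vector of rounded values partitions $\mathcal S$ into at most $L=(1+1/\epsilon)^n$ cells. Sample states from $\rho_0$ and take three returns from each. Within a cell, $Y_1$, $Y_1Y_2$ and $Y_1Y_2Y_3$ are unbiased for the first three conditional moments of $V$.

The quantity $c_\theta$ is a uniformly continuous function of these moments on $[0,1]^3$. Take $N$ large in terms of $n,p,\epsilon,\delta$. With probability at least $1-\delta$, the plug-in estimate of $c_\theta$ is then accurate to $\epsilon$ in every cell of mass at least $\epsilon^p/L$.

Output these estimates clipped to $[0,1]$, and output 0 on cells with no samples. The lighter cells have total mass at most $\epsilon^p$. Applying (9) in each cell, with $y$ the rounded value of $f^*$, bounds the error by $\alpha(\mathrm{opt}+\epsilon)+2\epsilon$. Rescaling $\epsilon$ finishes the proof. ∎

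### B.10 Proof of Proposition 1

Let $J=\lceil2\log_2(2/\epsilon)\rceil$. At each level $j=0,\dots,J$, draw $\lceil N_*2^{-j}\rceil$ fresh states with $2^j$ rollouts each. Let $\bar Y_j$ be the mean of the first $2^j$ returns at a state. Define
$$X_0(f)=|f(s)-\bar Y_0|,\qquad X_j(f)=|f(s)-\bar Y_j|-|f(s)-\bar Y_{j-1}| .$$
Average $X_j(f)$ within level $j$ and sum over the levels. The expectation of the sum telescopes to $\mathbf E|f(s)-\bar Y_J|$, which is within $\epsilon/4$ of $\|f-V\|_1$.

For $j\ge1$, we have $|X_j(f)|\le|\bar Y_j-\bar Y_{j-1}|$. By Hoeffding's inequality, $X_j(f)$ has sub-Gaussian norm $O(2^{-j/2})$. The centered sum therefore has variance proxy $O(J/N_*)$.

With $N_*=CJ\iota/\epsilon^2$, all $n$ sums are within $\epsilon/4$ of their means with probability at least $1-\delta$. Their minimizer then has error at most $\mathrm{opt}+\epsilon$. The total number of rollouts is at most $(J+1)N_*+2^{J+1}$, and no state receives more than $2^J=O(\epsilon^{-2})$. ∎
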